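# THE PROBABILITY OF KARUSH'S PROPERTY Q FOR INEQUALITIES WITH RANDOM SIGNS AS COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

**1. Introduction.** Karush [9] studied the relative minima of a function $f(x_1,\dots,x_n)$ under side conditions $g_\alpha(x)\ge0$ $(\alpha=1,\dots,m)$, at a point where all the $g_\alpha$ vanish. We take this point as origin, suppose the $g_\alpha$ of class $C^2$, and write
$$g_\alpha(x)=a_\alpha\cdot x+\tfrac12H_\alpha(x)+o(|x|^2).$$
Here $H_\alpha$ denotes both the Hessian matrix and its quadratic form. Let $L$ be the cone of solutions of
$$a_\alpha\cdot x\ge0\qquad(\alpha=1,\dots,m).\tag{1}$$
The functions have *property Q* if every non-zero vector of $L$ is the initial direction of a regular arc along which all the $g_\alpha$ are non-negative. This is now called the Kuhn–Tucker constraint qualification. By Theorem 3:2 of [9] it implies the *multiplier rule*: for every $f$ of class $C^1$ with a constrained relative minimum at the origin, $\nabla f(0)$ is a non-negative combination of the $a_\alpha$.

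After proving this, Karush wonders how probable property Q is, and gives a geometric reason for believing that it restricts the functions very little. If the gradients have a joint density, the probability is one. If the coefficients come from a finite set, there is something to compute, and we treat the simplest such case.

Unless otherwise stated, **the entries of the $a_\alpha$, and those of the $H_\alpha$ on and above the diagonal, are independent and equal to $\pm1$ with equal probability**. The remainders are arbitrary and may depend on these signs. Let $P_Q$ and $P_M$ be the probabilities that property Q and the multiplier rule fail. We prove that, as $n\to\infty$ and uniformly in $m\ge2$,
$$P_Q=W(m,n)\,e^{o(m+n)},\qquad 
W(m,n)=\begin{cases}2^{-n}&(m\le2n),\\[2pt] \binom mn2^{-m-n}&(2n<m<3n),\\[2pt] (3/4)^m&(m\ge3n).\end{cases}$$
Away from the middle range we obtain asymptotic formulas. For fixed $\varepsilon$ with $0<\varepsilon<1$,
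$$P_Q\sim\binom m2 2^{-n}\quad\bigl(2\le m\le(2-\varepsilon)n\bigr),\qquad P_Q\sim2n(n-1)\Bigl(\frac34\Bigr)^m\quad\bigl(m\ge(3+\varepsilon)n\bigr).$$
The multiplier rule undergoes a further change at $m=n$. For $m\ge(1+\varepsilon)n$ the probabilities $P_M$ and $P_Q$ are within a constant factor of each other. For $2\le m\le(1-\varepsilon)n$, however, $\log P_M$ is of the order $-n^2$. We do not determine the order of $P_M$ when $m/n\to1$, nor more than the exponential order of $P_Q$ in the middle range.

Call the system (1) *degenerate* if it has a non-trivial solution but no *strict* solution, that is, none making every $a_\alpha\cdot x$ positive. This is the case in which the cone of Karush's Theorem 2:3 is non-trivial but has dimension less than $n$. Equivalently, the origin lies on the boundary of the convex hull of the $a_\alpha$. Let $P_D$ be the probability of degeneracy. Our main tool, proved in Section 2, holds for any independent symmetric gradients: *up to a factor 4, the probability of degeneracy is the probability that a random half of the gradients fails to have maximal rank.*

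Wendel [17] found the probability that the convex hull of symmetric random vectors in general position contains the origin. For sign vectors, Füredi [4] located the threshold at $m=2n$. The closest earlier result known to us is Tikhomirov's extension [15] of Wendel's formula to independent symmetric subgaussian coordinates, with an error exponentially small in $n$ but with an unspecified exponent. For signs we determine the exponent of $P_D$ for every ratio $m/n$, and its asymptotic value in the two outer ranges. Hamada, Hayano and Teramoto [6] approach the prevalence of constraint qualifications differently, by classifying generic families with four parameters. Comparisons between numbers of orientations and numbers of subsets appear, for graphs, in Kozma and Moran [10].

We collect here the known results to be used, apart from the theorems of the alternative and Hoeffding's bound for binomial tails. A matrix with $k$ rows and $n$ columns is *deficient* if its rank is less than $\min(k,n)$. Let $\delta(k,n)$ be the probability of this event for a matrix of independent signs.

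THEOREM 1:1 (Tikhomirov [14]). *As $N\to\infty$, $\delta(N,N)=(\frac12+o(1))^N$.*

For real vectors $a_1,\dots,a_m$ of rank $r$, with $m\ge1$, let $r(I)$ be the rank of the subset indexed by $I$. Their Tutte polynomial is
$$T(x,y)=\sum_I(x-1)^{r-r(I)}(y-1)^{|I|-r(I)}=\sum t_{ij}x^iy^j.$$

THEOREM 1:2 (see [2]; Zaslavsky [18], Las Vergnas [11]). *The $t_{ij}$ are non-negative and $t_{00}=0$. Of the $2^m$ systems $\pm a_\alpha\cdot x\ge0$, exactly $T(2,0)$ have a strict solution. For exactly $T(0,2)$ of them, the vectors $\pm a_\alpha$ satisfy a linear relation with all coefficients positive.*

LEMMA 1:1 (Erdős [3]). *A linear form in $j$ independent signs, with no zero coefficient, vanishes with probability at most $p_j=\binom j{\lfloor j/2\rfloor}2^{-j}$.*

LEMMA 1:2 (see [12], [16]).

(a) *Fix $p,\theta>0$. In a product of $n$ probability spaces, let $E$ have probability at least $p$. With probability tending to one as $n\to\infty$, uniformly in the spaces and in $E$, a random point can be brought into $E$ by changing at most $\theta n$ coordinates.*

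(b) *A convex function of independent signs, with Lipschitz constant $\sigma$, differs from its mean by more than $t$ with probability at most $Ce^{-ct^2/\sigma^2}$, where $C,c>0$ are absolute.*

(c) *A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and uniformly subgaussian has expected operator norm $O(\sqrt n)$.*

LEMMA 1:3 (Agrachev and Sachkov [1, Chapter 20]). *If every non-trivial linear combination of $s$ real quadratic forms has at least $s$ positive eigenvalues, then the map into $\mathbb R^s$ which they define has a regular zero. By homogeneity it is therefore onto.*

From now on, limits are taken as $n\to\infty$ and are uniform in the stated range of $m$. The letter $c$ denotes positive constants depending only on $\varepsilon$.

**2. Preliminary theorems on linear inequalities.** We first keep the vectors fixed and vary only the senses of the inequalities.

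THEOREM 2:1. *Let $a_1,\dots,a_m$ be any vectors in $\mathbb R^n$, with $m,n\ge1$. Let $\Delta$ be the number of degenerate systems among the $2^m$ systems $\pm a_\alpha\cdot x\ge0$. Let $R$ be the number of sets $I$ with $r(I)<\min(|I|,n)$, and $R_0$ the number of these with $|I|=n$. Then*
$$R\le\Delta\le4R,\qquad\Delta\le2R+2R_0.$$
*Moreover, the number of systems without a strict solution is at most twice the number of dependent subsets. The number with a non-trivial solution is at most twice the number of subsets which do not span $\mathbb R^n$.*

From the definition of $T$, the values $T(2,2)$, $T(2,1)$, $T(1,2)$ and $T(1,1)$ count respectively all subsets, the independent subsets, the subsets of rank $r$, and the bases. By Theorem 1:2 the number of systems without a strict solution is
$$\sum_{j\ge1}t_{ij}2^{i+j}\le2\sum t_{ij}2^i(2^j-1)=2\,[T(2,2)-T(2,1)].$$
The bracket counts the dependent subsets, and it is also a lower bound for the left side.

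Suppose $r<n$. Then every system has a non-trivial solution, no subset spans, and $R$ is the number of dependent subsets. Hence $R\le\Delta\le2R$, and all the assertions follow.

Suppose $r=n$. By Stiemke's theorem (Lemma 2:1 of [9]), a system has only the trivial solution exactly when its vectors satisfy a positive relation. The number of systems with a non-trivial solution is therefore
$$\sum_{i\ge1}t_{ij}2^{i+j}\le2\,[T(2,2)-T(1,2)],$$
as asserted. Furthermore,
$$\Delta=T(2,2)-T(2,0)-T(0,2)=\sum_{i,j\ge1}t_{ij}2^{i+j},$$
$$R=T(2,2)-T(2,1)-T(1,2)+T(1,1)=\sum_{i,j\ge1}t_{ij}(2^i-1)(2^j-1).$$
Comparison term by term gives $R\le\Delta\le4R$. Finally, for $i,j\ge1$,
$$2^{i+j}-2(2^i-1)(2^j-1)=2-(2^i-2)(2^j-2)\le2ij.$$
Thus $\Delta-2R\le2T_{xy}(1,1)$. This derivative counts the sets with $|I|=n$ and $r(I)=n-1$, so it is at most $R_0$. The theorem is proved.

The factor 4 cannot be lowered: for the vectors $e_1,e_1,e_2$ in the plane, $\Delta=4$ and $R=1$.

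A *random half* of a list of vectors is obtained by retaining each member independently with probability $\frac12$.

COROLLARY. *Let the $a_\alpha$ be independent random vectors, each having the same distribution as its negative. The probability that (1) is degenerate lies between one and four times the probability that a random half is deficient. The probability that (1) has no strict solution is at most twice the probability that a random half is dependent. The probability that (1) has a non-trivial solution is at most twice the probability that a random half does not span.*

Indeed, multiplication by independent signs leaves the joint distribution unchanged. We apply the theorem to each realization, divide by $2^m$, and take expectations.

Return to sign vectors, and let $K$ be binomial with parameters $m$ and $\frac12$. The same argument gives
$$\mathbb E\,\delta(K,n)\le P_D\le4\,\mathbb E\,\delta(K,n),\tag{2}$$
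$$P_D\le2\,\mathbb E\,\delta(K,n)+2\Pr(K=n)\,\delta(n,n).\tag{3}$$

**3. Estimates involving only first derivatives.** We have $\delta(k,N)=\delta(N,k)$ and $\delta(0,N)=\delta(1,N)=0$. For $2\le k\le N$ we have $2^{-N}\le\delta(k,N)\le\delta(N,N)$, since two rows may coincide, and dependent rows stay dependent when others are adjoined. By Theorem 1:1 there is a sequence $\eta_n\to0$ such that
$$2^{-\max(k,n)}\le\delta(k,n)\le2^{-\max(k,n)}e^{\eta_n\max(k,n)}\qquad(k,n\ge2).\tag{4}$$

THEOREM 3:1. *Uniformly for $m\ge2$, $P_D=W(m,n)e^{o(m+n)}$.*

By (2) and (4) it suffices to estimate $\sum_{k=2}^m u_k$, where $u_k=\binom mk2^{-m-\max(k,n)}$.

If $m\le2n$, the sum is at most $2^{-n}$, and the term with $k=\max(2,\lfloor m/2\rfloor)$ is at least $2^{-n}/(m+2)$.

If $2n<m<3n$, the ratio $u_{k+1}/u_k$ is $(m-k)/(k+1)>1$ for $k<n$, and is $(m-k)/(2k+2)<1$ for $k\ge n$. The largest term is therefore $u_n=W(m,n)$.

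If $m\ge3n$, the sum is at most $\sum_k\binom mk2^{-m-k}=(3/4)^m$. The largest term of the latter sum has $k=\lfloor(m+1)/3\rfloor\ge n$, and so is one of the $u_k$. This completes the proof.

The argument is not confined to signs. Suppose the entries of the gradients are independent copies of a fixed, non-constant, symmetric variable $\xi$ with finitely many values. Let $\rho$ be the larger of $\Pr(\xi=0)$ and $\sum_z\Pr(\xi=z)^2$. Jain, Sah and Sawhney [7] show that the singularity probability is $(\rho+o(1))^N$. The same proof then gives Theorem 3:1 with the three expressions
$$\rho^n,\qquad\binom mn2^{-m}\rho^n,\qquad\Bigl(\frac{1+\rho}2\Bigr)^m,$$
the changes occurring at $m=2n$ and $m=(1+1/\rho)n$.

For sharper results we need two lemmas. Both arguments are classical (Odlyzko [13], and Komlós; see [8]).

LEMMA 3:1. *Let $k$ random vectors in $\mathbb R^N$ have mutually independent coordinates, none taking any value with probability greater than $\frac12$. Given its predecessors, the $l$th vector lies in their span with probability at most $2^{l-1-N}$. The vectors are dependent with probability at most $2^{k-N}$.*

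A point of a subspace of dimension $d$ is determined by a suitable set of $d$ of its coordinates. This gives the first assertion, and summation gives the second.

LEMMA 3:2. *If $N$ is large and $k\le(1-\varepsilon)N$, then $\delta(k,N)\le k(k-1)2^{-N}+(2/5)^N$.*

The first term bounds the probability that two rows are equal or opposite. Otherwise, in a deficient matrix, some $j\ge3$ rows form a minimal dependent set. Some $j-1$ columns of these rows have rank $j-1$ and determine the coefficients of the relation, none of which is zero. Each remaining column must satisfy that relation. By Lemma 1:1 the total probability is at most
$$\sum_{j=3}^k\binom kj\binom N{j-1}p_j^{\,N-j+1},\qquad\text{where }p_j\le\min\bigl(\tfrac38,\,j^{-1/2}\bigr).$$
The terms with $j\le\theta N$ contribute at most $N\binom N{\lfloor\theta N\rfloor}^2(3/8)^{(1-\theta)N}$. This is $o((2/5)^N)$ for a small absolute $\theta>0$. The others contribute at most $N4^N(\theta N)^{-\varepsilon N/2}$, which is also $o((2/5)^N)$.

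THEOREM 3:2. *For $2\le m\le(2-\varepsilon)n$ we have $P_D\le(1+o(1))\binom m22^{-n}$. For $m\ge(3+\varepsilon)n$ we have $P_D\le(2+o(1))\,n(n-1)(3/4)^m$.*

We use (3). In the first range, $\Pr(K>(1-\varepsilon/4)n)\le e^{-cn}$. By (4), these values of $K$, which include $K=n$, contribute $o(2^{-n})$. For the other values Lemma 3:2 applies. Since $\mathbb E\,K(K-1)=m(m-1)/4$, the first bound follows.

In the second range, note that
$$\Pr(K=k)\,2^{-k}=(3/4)^m\Pr(K'=k),$$
where $K'$ is binomial with parameters $m$ and $\frac13$. We have $\Pr(K'<(1+\varepsilon/6)n)\le e^{-cm}$. By (4), the values $K<(1+\varepsilon/6)n$, which include $K=n$, contribute $o((3/4)^m)$. For the other values we apply Lemma 3:2 to the transposed matrix. Their contribution to $\mathbb E\,\delta(K,n)$ is at most
$$n(n-1)\,\mathbb E\,2^{-K}+\mathbb E\,(2/5)^K=n(n-1)(3/4)^m+(7/10)^m.$$
This proves the second bound.

**4. The probability of property Q.** A *tangent direction* is a positive multiple of a limit of $x/|x|$, as $x\ne0$ tends to the origin through points satisfying the side conditions. The initial direction of a regular arc satisfying the side conditions is a tangent direction. A *relation* is a vector $\mu$ with $\sum\mu_\alpha a_\alpha=0$. By Gordan's theorem, (1) has no strict solution exactly when there is a non-zero relation $\mu\ge0$.

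LEMMA 4:1. *If (1) is not degenerate, property Q holds. In every case, a tangent direction $\lambda$ belongs to $L$ and satisfies $\sum\mu_\alpha H_\alpha(\lambda)\ge0$ for each relation $\mu\ge0$.*

If $L=\{0\}$ there is nothing to verify for the first assertion. If $\bar\lambda$ is a strict solution and $\lambda\in L$ is non-zero, the arc $t\lambda+Ct^2\bar\lambda$ satisfies the side conditions for large $C$ and small $t\ge0$. The second assertion follows by passing to the limit in $g_\alpha(x)/|x|\ge0$ and in $\sum\mu_\alpha g_\alpha(x)/|x|^2\ge0$.

THEOREM 4:1. *We have $\frac14P_D\le P_Q\le P_D$. In particular, $P_Q=W(m,n)e^{o(m+n)}$ uniformly for $m\ge2$.*

The upper bound is given by the lemma. For the lower bound, fix degenerate gradients, and choose a non-zero $\lambda\in L$ and a non-zero relation $\mu\ge0$. The sum $\sum\mu_\alpha H_\alpha(\lambda)$ is a linear form in independent signs. It has a non-zero coefficient $\mu_\alpha\lambda_i^2$, so it vanishes with probability at most $\frac12$. By symmetry it is negative with probability at least $\frac14$, and then property Q fails.

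We now show that both bounds of Theorem 3:2 are attained. In the first range the usual cause of failure is a pair of opposite gradients.

THEOREM 4:2. *Uniformly for $2\le m\le(2-\varepsilon)n$, $\;P_Q\sim P_D\sim\binom m22^{-n}$.*

Each event $a_\alpha=-a_\beta$ with $\alpha<\beta$ has probability $2^{-n}$, and any two of them occur together with probability $2^{-2n}$. By Bonferroni's inequality and Theorem 3:2, it suffices to show that, given $a_2=-a_1$, property Q holds with probability tending to zero.

Condition on $a_2=-a_1$ and put $q=H_1+H_2$. Let $E_+$ be the event that $q\ge0$ on $L$, and $E_-$ the event that $q\le0$ on $L$. These have equal probability, and property Q implies $E_+$ by Lemma 4:1. Suppose that their probability stays above some $p>0$ along a sequence with $n\to\infty$.

Divide the data into $n$ independent blocks. The $i$th block consists of the $i$th coordinates of $a_1,a_3,\dots,a_m$ and the entries $q_{ij}$ with $j\le i$. Fix $\theta$ with $0<\theta\le\varepsilon/16$. By Lemma 1:2(a), with probability tending to one the data can be brought into $E_+$ by changing at most $\theta n$ blocks, and likewise into $E_-$. Such changes do not affect the restrictions of the $a_\alpha$ and of $q$ to the coordinates of the unchanged blocks. Consequently, with probability tending to one, there is a set $J$ of $n-\lfloor2\theta n\rfloor$ coordinates such that
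$$q=0\quad\text{on }L\cap\mathbb R^J.\tag{5}$$

We estimate the probability of (5) for a fixed $J$. Let $\Pi$ be the hyperplane $a_1\cdot x=0$ in $\mathbb R^J$. A random half of $a_3,\dots,a_m$, together with $a_1$, has at most $(1-\varepsilon/4)n$ members, except with probability $e^{-cn}$. Since $|J|\ge(1-\varepsilon/8)n$, Lemma 3:1 shows that the restrictions of these members to $\mathbb R^J$ are then independent, except with probability $2^{-\varepsilon n/8}$.

Apply the corollary to Theorem 2:1, conditionally on $a_1$, to the restrictions of $a_3,\dots,a_m$ to $\Pi$. It shows that $L\cap\mathbb R^J$ has interior points in $\Pi$, except with probability $e^{-cn}$. (For $m=2$ it is all of $\Pi$.)

When there are interior points, (5) makes $q$ vanish on $\Pi$. In particular, $q$ vanishes at the vectors $a_{1i}e_i-a_{1j}e_j$ belonging to $\lfloor|J|/2\rfloor$ fixed disjoint pairs of indices in $J$. Given $a_1$, these values of $q$ are independent, and each is zero with probability at most $\frac12$.

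Thus (5) has probability at most $e^{-cn}$, with $c$ independent of $\theta$. For small $\theta$ there are at most $e^{cn/2}$ sets $J$. The probability that (5) holds for some $J$ therefore tends to zero, and this contradiction proves the theorem.

In the last range the usual cause of failure is different. The origin is an isolated solution of the side conditions, although $L$ contains a vector with just two non-zero coordinates.

THEOREM 4:3. *Uniformly for $m\ge(3+\varepsilon)n$, $\;P_M\sim P_Q\sim P_D\sim2n(n-1)(3/4)^m$.*

Since $P_M\le P_Q\le P_D$, we need only a lower bound for $P_M$. There are $2n(n-1)$ vectors $v=\pm e_i\pm e_j$ with $i<j$. Each belongs to $L$ with probability $(3/4)^m$.

A random sign vector has non-negative products with two different such vectors with probability $\frac9{16}$ if their supports are disjoint, and with probability $\frac58$ or $\frac12$ otherwise. Thus the sum of the probabilities of the pairwise intersections is at most $4n^4(5/8)^m$, which is negligible. It remains to show that, given $v\in L$, the multiplier rule fails with probability tending to one. By symmetry we may take $v=e_1-e_2$.

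Given $v\in L$, each index belongs to $S=\{\alpha:a_\alpha\cdot v=0\}$ independently with probability $\frac23$. Hence $|S|\ge(2+\varepsilon/3)n$ with probability tending to one. Given such an $S$, the vectors
$$b_\alpha=(a_{\alpha2},\dots,a_{\alpha n},H_\alpha(v))\in\mathbb R^n\qquad(\alpha\in S)$$
have mutually independent symmetric coordinates, none taking any value with probability greater than $\frac12$.

With probability tending to one, a random half of the $b_\alpha$ has at least $(1+\varepsilon/12)n$ members. By Lemma 3:1, applied to the columns, it then spans $\mathbb R^n$ with probability tending to one. By the corollary to Theorem 2:1, the system $b_\alpha\cdot y\ge0$ $(\alpha\in S)$ has only the trivial solution, with probability tending to one.

Suppose that this is so. For $\alpha\in S$,
$$a_\alpha\cdot x+\tau H_\alpha(v)=b_\alpha\cdot(x_1+x_2,x_3,\dots,x_n,\tau).$$
Taking $\tau=0$, we see that $L$ lies in the line through $v$. Taking $\tau=1$, we see that the inequalities $a_\alpha\cdot x+H_\alpha(v)\ge0$ $(\alpha\in S)$ are inconsistent. Farkas's theorem then gives a relation $\mu\ge0$ with $\sum\mu_\alpha H_\alpha(v)<0$.

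By Lemma 4:1 there is no tangent direction, so the origin is isolated. The function $-v\cdot x$ therefore has a relative minimum there. Its gradient is not a non-negative combination of the $a_\alpha$, because $v\in L$. The theorem is proved.

**5. The probability of the multiplier rule.** Property Q is only sufficient for the multiplier rule. We examine how much is lost by relying on it.

THEOREM 5:1. *Uniformly for $m\ge(1+\varepsilon)n$, $\;(\frac14-o(1))P_D\le P_M\le P_Q\le P_D$.*

Fix degenerate gradients of rank $n$. Then $L$ is a pointed polyhedral cone and has an extreme ray, spanned by some $\lambda$. Choose a non-zero relation $\mu\ge0$ and put $q=\sum\mu_\alpha H_\alpha$. As in Theorem 4:1, $q(\lambda)<0$ with probability at least $\frac14$. Suppose this happens.

There is a linear form $\ell$ which is non-negative on $L$ and vanishes there only on the ray of $\lambda$. It is positive on the compact set of unit vectors of $L$ at which $q\ge0$. For small $\theta>0$, the function $f(x)=\ell(x)-\theta\,\lambda\cdot x$ is still positive on that set, and hence on every tangent direction. Thus $f$ has a relative minimum at the origin. Since $f(\lambda)<0$, it has no multipliers.

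It follows that $P_M\ge\frac14[P_D-\delta(m,n)]$. By (4), $\delta(m,n)\le2^{-m}e^{o(m)}$. By (2) and (4), for large $n$,
$$P_D\ge\Pr(2\le K\le m/2)\,2^{-\max(m/2,n)}\ge\tfrac14\,2^{-m/(1+\varepsilon)}.$$
Hence $\delta(m,n)=o(P_D)$, as required.

With fewer inequalities than variables, the second derivatives nearly always repair a degeneracy. The following lemma uses the familiar feasible parabolas of second-order theory; compare [5].

LEMMA 5:1. *Suppose there are vectors $\lambda_0$ and $w$ such that $a_\alpha\cdot\lambda_0=0$ and $2a_\alpha\cdot w+H_\alpha(\lambda_0)>0$ for every $\alpha$. Then the multiplier rule holds.*

Let $\lambda\in L$. For small $\tau>0$, both vectors $u=\pm\lambda_0+\tau\lambda$ belong to $L$ and satisfy $2a_\alpha\cdot w+H_\alpha(u)>0$. The curves $tu+t^2w$ therefore satisfy the side conditions for small $t\ge0$. If $f$ has a relative minimum, then $\nabla f(0)\cdot u\ge0$ for both. Adding gives $\nabla f(0)\cdot\lambda\ge0$, and Farkas's theorem supplies the multipliers.

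THEOREM 5:2. *If $n$ is large and $2\le m\le(1-\varepsilon)n$, then $2^{-n^2}\le P_M\le e^{-cn^2}$.*

The event that $a_2=-a_1$ and that $H_1+H_2$ is $-2$ times the identity has probability $2^{-(n^2+5n)/2}$. On this event the origin is isolated, while $L\ne\{0\}$ because $m<n$. This gives the lower bound.

For the upper bound, fix the gradients. Let $V$ be their common null space, of dimension $d\ge\varepsilon n$, and let $P$ be the orthogonal projection on $V$. For a unit vector $\mu\in\mathbb R^m$ put
$$G=\sum\mu_\alpha H_\alpha,\qquad X=PGP.$$
Let $\varphi$ be the sum of the positive eigenvalues of $X$, and $\psi$ its Frobenius norm. These are convex functions of the signs in the Hessians, with Lipschitz constants at most $\sqrt{2n}$ and $\sqrt2$ respectively.

The entries of $G$ on and above the diagonal are independent and uniformly subgaussian, with mean zero and variance one. Therefore
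$$\mathbb E\psi^2=d^2+d-\sum_iP_{ii}^2\ge d^2,\qquad \mathbb E\psi\le n.$$
By Lemma 1:2(b) the variance of $\psi$ is bounded, so $\mathbb E\psi\ge d/2$ for large $n$.

The square of the Frobenius norm is at most the trace norm times the operator norm. By symmetry the expected trace norm of $X$ is $2\mathbb E\varphi$. Schwarz's inequality and Lemma 1:2(c) give
$$d^2/4\le(\mathbb E\psi)^2\le2\,\mathbb E\varphi\cdot O(\sqrt n).$$
Applying Lemma 1:2(b) again, we find that, except with probability $e^{-cn^2}$,
$$\varphi\ge cn^{3/2},\qquad\psi\le2n.\tag{6}$$

The unit sphere of $\mathbb R^m$ has a $1/n$-net with at most $(3n)^m$ points. A change of at most $1/n$ in $\mu$ changes $X$ by at most $\sqrt n$ in Frobenius norm, and $\varphi$ by at most $n$. Hence, with adjusted constants, (6) holds for all unit $\mu$ at once, except with probability $e^{-cn^2}$.

The number of positive eigenvalues of $X$ is at least $(\varphi/\psi)^2$. Thus, outside the exceptional event, every form $\sum\mu_\alpha H_\alpha$ with $\mu\ne0$ has at least $\theta n$ positive eigenvalues on $V$. Here $\theta>0$ depends only on $\varepsilon$.

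Now let $s$ be the dimension of the space of relations. It is also the number of gradients lying in the span of their predecessors. By Lemma 3:1,
$$\Pr(s\ge\theta n)\le2^m\,2^{-\varepsilon\theta n^2}.$$
Except with probability $e^{-cn^2}$, we may therefore apply Lemma 1:3 to the $s$ forms on $V$ which correspond to a basis of the relations. It gives $\lambda_0\in V$ such that
$$\sum\mu_\alpha\,[H_\alpha(\lambda_0)-1]=0\quad\text{for every relation }\mu.$$
(If $s=0$, take $\lambda_0=0$.) The linear equations $2a_\alpha\cdot w+H_\alpha(\lambda_0)=1$ are then consistent, and the multiplier rule follows from Lemma 5:1. This completes the proof.

## LIST OF REFERENCES

1. Agrachev, A. A., and Sachkov, Yu. L., *Control Theory from the Geometric Viewpoint*, Springer, 2004.
2. Brylawski, T., and Oxley, J., The Tutte polynomial and its applications, in *Matroid Applications*, Cambridge University Press, 1992, pp. 123–225.
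3. Erdős, P., On a lemma of Littlewood and Offord, Bulletin of the American Mathematical Society, vol. 51 (1945), pp. 898–902.
4. Füredi, Z., Random polytopes in the $d$-dimensional cube, Discrete and Computational Geometry, vol. 1 (1986), pp. 315–319.
5. Gfrerer, H., First order and second order characterizations of metric subregularity and calmness of constraint set mappings, SIAM Journal on Optimization, vol. 21 (2011), pp. 1439–1474.
6. Hamada, N., Hayano, K., and Teramoto, H., Constraint qualification for generic parameter families of constraints in optimization, arXiv:2510.02381 (2025).
7. Jain, V., Sah, A., and Sawhney, M., Singularity of discrete random matrices, Geometric and Functional Analysis, vol. 31 (2021), pp. 1160–1218.
8. Kahn, J., Komlós, J., and Szemerédi, E., On the probability that a random $\pm1$-matrix is singular, Journal of the American Mathematical Society, vol. 8 (1995), pp. 223–240.
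9. Karush, W., *Minima of Functions of Several Variables with Inequalities as Side Conditions*, M.S. dissertation, University of Chicago, 1939.
10. Kozma, L., and Moran, S., Shattering, graph orientations, and connectivity, Electronic Journal of Combinatorics, vol. 20, no. 3 (2013), P44.
11. Las Vergnas, M., Convexity in oriented matroids, Journal of Combinatorial Theory B, vol. 29 (1980), pp. 231–243.
12. Ledoux, M., *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
13. Odlyzko, A. M., On subspaces spanned by random selections of $\pm1$ vectors, Journal of Combinatorial Theory A, vol. 47 (1988), pp. 124–133.
14. Tikhomirov, K., Singularity of random Bernoulli matrices, Annals of Mathematics, vol. 191 (2020), pp. 593–634.
15. Tikhomirov, K., On the probability that convex hull of random points contains the origin, preprint (2023).
16. Vershynin, R., *High-Dimensional Probability*, Cambridge University Press, 2018.
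17. Wendel, J. G., A problem in geometric probability, Mathematica Scandinavica, vol. 11 (1962), pp. 109–111.
18. Zaslavsky, T., Facing up to arrangements, Memoirs of the American Mathematical Society, no. 154 (1975).
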